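# PAC-Bayes Generalization Bounds Without the Logarithmic Term

Claude

*Autonomous unpublished manuscript*

**Abstract.** The classical PAC-Bayes bounds for losses in $[0,1]$ contain a term $\log(2\sqrt n)$ that has no counterpart in the Occam bound for countable classes. Whether it can be removed was asked by Langford in 2002. We show that in McAllester's bound it can be replaced by an absolute constant, at no cost in the leading factor. With probability $1-\delta$, every posterior $\rho$ has generalization error at most $\sqrt{(D(\rho\|\pi)+\log(C/\delta))/(2n)}$, where $\pi$ is the prior. For the sharper PAC-Bayes-kl bound, we obtain a constant whenever the empirical loss is bounded away from $0$ and $1$ and the divergence is $\mathcal O(n^{1-\varepsilon})$ for a fixed $\varepsilon>0$. The proof uses an averaging that resembles the marginalization behind block-sample MAC-Bayes bounds. Averaging over the samples outside a random block has the same effect as lowering the free parameter of the bound, and this leads to a maximal inequality over that parameter.

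## 1 Introduction

A learning algorithm is judged by its loss on new data, but it can only observe its loss on the training set. Generalization bounds control the difference. PAC-Bayes bounds do so for all randomized predictors at once, so that the predictor may be selected on the same data that certify it.

To be concrete, let $S=(Z_1,\dots,Z_n)$ be i.i.d. from a distribution $\mu$ on $\mathcal Z$, and let $\ell:\mathcal W\times\mathcal Z\to[0,1]$ be a measurable loss. A hypothesis $w$ has population loss $L(w):=\mathbb E\,\ell(w,Z_1)$ and empirical loss $\hat L(w):=\frac1n\sum_i\ell(w,Z_i)$. For a distribution $\rho$ on $\mathcal W$, we write $L(\rho)$ and $\hat L(\rho)$ for the averages under $\rho$. The bounds we study state that, with probability at least $1-\delta$,

$$
\forall\rho:\qquad n\,d\big(\hat L(\rho),L(\rho)\big)\le D(\rho\|\pi)+I+\log\frac1\delta, \tag{1}
$$

where:

- $\pi$ is a *prior* that does not depend on $S$, and $D$ is the Kullback–Leibler divergence.
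- $d$ is a *comparator*. The choice $d(q,p)=2(p-q)^2$ gives *McAllester's bound*. The choice $\mathrm{kl}(q\|p):=q\log\frac qp+(1-q)\log\frac{1-q}{1-p}$ gives the stronger *PAC-Bayes-kl bound*.
- $I$ is the *overhead*. For both comparators, the standard value is $I=\log(2\sqrt n)$ (Maurer, 2004).

If $\mathcal W$ is countable and $\rho$ ranges over point masses, the Chernoff bound and a union bound give (1) with $I=\log 2$. This is the two-sided Occam bound. Langford (2002, Problem 6.1.2) asked whether the logarithmic overhead can be removed for general $\rho$, and Foong et al. (2021) list the question as open.

The overhead is the price of tuning. Each of these comparators is a supremum of affine functions. Any one of them satisfies (1) with $I=0$, but the best one depends on the data. Bounds in expectation avoid this price, because the parameter can be chosen after the expectation is taken. Frey et al. (2026) obtain such a bound in their block-sample framework, whose central step is to average the algorithm over all samples outside a block.

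We apply a similar averaging to the exponential moment that appears in the proof of (1). For a random block, the result is the same quantity at a smaller value of the parameter. The different parameter values are therefore strongly dependent, and we use this dependence in place of a union bound.

Our contributions are as follows.

- We prove a maximal inequality over the parameter (Theorem 1) and derive a PAC-Bayes bound from it (Theorem 2).
- We settle the order of the overhead in McAllester's bound. It is an absolute constant, for all sample sizes, priors and posteriors (Corollary 1).
- We show that the PAC-Bayes-kl bound holds with overhead $\mathcal O(1+\log(1/\varepsilon))$ for complexities up to order $n^{1-\varepsilon}\hat L(\rho)(1-\hat L(\rho))$ (Corollary 2). This answers the question for the kl comparator only in that range.

## 2 Related works

The square-root bound originates with McAllester (1999), and the kl bound with Langford and Seeger (2001). Maurer (2004) lowered the overhead to $\log(2\sqrt n)$, and this form remains in current use (e.g., Bazinet et al., 2026). Catoni (2007) gave bounds without overhead for a parameter fixed in advance. Union bounds over that parameter (Catoni, 2007; Seldin et al., 2012) introduce an unbounded additional term, usually together with a loss in the leading factor. Foong et al. (2021) showed that no comparator in the generic theorem of Germain et al. (2009) can improve on the kl bound with the overhead deleted, and they left the validity of that bound open.

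The averaging in (3) below resembles the marginalization used by Frey et al. (2026), which extends the individual-sample method of Bu et al. (2020). Frey et al. also show that their block divergences cannot in general support high-probability bounds. There is no conflict with our results, in which blocks occur only in the proof and the divergence is the usual one.

The products in (2) below are the wealth functions of the coin-betting analysis of Jang et al. (2023), where tuning costs a regret of order $\log n$. The operator in (3) is the noise operator on a product space. Its maximal function is bounded on $L^p$ for $p>1$ independently of the dimension (Stein, 1961; see also Harrow et al., 2014), but PAC-Bayes bounds need a weak estimate at $p=1$. For the Euclidean heat semigroup, Spector and Stockdale (2026) prove such an estimate with a logarithmic dependence on the dimension.

Two further ideas are borrowed. That positive correlations can only help in bounding a maximum is the principle of Slepian (1962). Our use of a smooth maximum follows Chatterjee (2005).

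## 3 A block-sample maximal inequality

Throughout, $C$ denotes an absolute constant that may change from line to line. In this section, $\pi$ is any finite measure on $\mathcal W$, with total mass $M$. Let $v_w(z):=L(w)-\ell(w,z)$, which has mean zero and lies in $[-1,1]$. For $\theta\in[0,1/2]$, define

$$
\Lambda_\theta(w):=\prod_{i=1}^n\big(1+\theta v_w(Z_i)\big),\qquad F_\theta:=\int\Lambda_\theta(w)\,\pi(dw). \tag{2}
$$

Then $\mathbb EF_\theta=M$. Let the block $B\subseteq\{1,\dots,n\}$ contain each index independently with probability $r$, and let $S_B:=(Z_i)_{i\in B}$. Averaging over a sample replaces its factor in (2) by $1$, so

$$
F_{r\theta}=\mathbb E_B\,\mathbb E[F_\theta\mid S_B]. \tag{3}
$$

**Theorem 1 (Maximal inequality).** *Let $N\ge2$ and $J\ge1$ be integers with $N^J\ge n$. Then for every $t>0$,*

$$
\mathbb P\Big(\sup_{0\le\theta\le1/N}F_\theta>t\Big)\le\frac{CJ^4M}{t}.
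$$

For $N\ge n^\varepsilon$, the constant does not depend on $n$. The supremum then obeys the same tail bound, up to a constant, that Markov's inequality gives for a single $\theta$.

Fix $n,N,J$. Let $A$ be the smallest number such that the probability above is at most $AM/t$ for all $t$, **all data distributions**, all losses and all $\pi$. It is finite because $F_\theta\le(3/2)^nM$. We will bound $A$ in terms of itself.

The main step is to show that $F_\theta$ rarely falls from a high value to a low one as $\theta$ increases. Positively correlated hypotheses work against such a fall. Negatively correlated ones have exponentially small weight, which we show by applying the definition of $A$ to a tilted data distribution.

### 3.1 Blocks that omit one sample

Let $\mathbb E_i$ denote averaging over $Z_i$ alone, and put $\bar\Lambda_\theta:=\mathbb E_n\Lambda_\theta$ and $\bar F_\theta:=\mathbb E_nF_\theta$. Note that $|F_\theta-\bar F_\theta|\le\theta\bar F_\theta\le\bar F_\theta/2$.

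Differentiating (3) at $r=1$ gives $\theta\,\partial_\theta F_\theta=\sum_i(F_\theta-\mathbb E_iF_\theta)$. Hence, for every $C^1$ function $\chi$ and every bounded permutation-invariant function $H$ of $S$,

$$
\theta\frac{d}{d\theta}\mathbb E\big[\chi(F_\theta)H\big]=n\,\mathbb E\big[\chi'(F_\theta)(F_\theta-\bar F_\theta)H\big]. \tag{4}
$$

Define the truncated increment and its energy by

$$
\eta_\theta:=|F_\theta-\bar F_\theta|\,\mathbf 1\{\bar F_\theta\le4\}\le4\theta,\qquad\mathcal E(\theta):=n\,\mathbb E\eta_\theta^2 .
$$

If $\bar F_\theta>4$, then $F_\theta>2$. For functions that are constant on $[2,\infty)$, Lipschitz and Taylor estimates between $\bar F_\theta$ and $F_\theta$ therefore hold with $\eta_\theta$ in place of $|F_\theta-\bar F_\theta|$.

**Lemma 1.** *We have $\int_0^{1/2}\mathcal E(\theta)\frac{d\theta}{\theta}\le172M$. If $M\le1/4$, then also $\mathbb P(F_\theta\ge1/2)\le16\,\mathcal E(\theta)$.*

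*Proof.* The function $\Gamma(f):=f/(1+f)$ is concave, with $\Gamma''\le-2/343$ on $[0,6]$. By (4) and $\mathbb E_n(F_\theta-\bar F_\theta)=0$,

$$
\theta\frac d{d\theta}\mathbb E\,\Gamma(F_\theta)=n\,\mathbb E\big[(\Gamma'(F_\theta)-\Gamma'(\bar F_\theta))(F_\theta-\bar F_\theta)\big]\le-\tfrac2{343}\mathcal E(\theta).
$$

The first claim follows by integration, since $\Gamma\ge0$ and $\Gamma(F_0)\le M$.

For the second claim, $\min(F_\theta,1)$ has mean at most $1/4$. By the Efron–Stein inequality, its variance is at most $n\,\mathbb E(\min(F_\theta,1)-\min(\bar F_\theta,1))^2\le\mathcal E(\theta)$. Now apply Chebyshev's inequality. ∎

### 3.2 Negatively correlated hypotheses

Let $R(w,w'):=\mathbb E[v_w(Z_1)v_{w'}(Z_1)]$.

**Lemma 2.** *Fix $w\in\mathcal W$, $\kappa>0$ and $0<a\le\theta\le1/N$. Let $U$ be a measurable set of hypotheses $w'$ with $na^2R(w,w')\le-\kappa$. Then for every $t>0$,*

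$$
\mathbb E\Big[\bar\Lambda_\theta(w)\,\mathbf 1\Big\{\sup_{a\le\theta'\le1/N}\int_U\bar\Lambda_{\theta'}\,d\pi>t\Big\}\Big]\le\frac{2A\,\pi(U)\,e^{-2\kappa/3}}t .
$$

*Proof.* The left side is the probability of the event in braces when the samples are drawn from $\mu':=(1+\theta v_w)\mu$. Under $\mu'$, the centered loss of $w'$ is $v'_{w'}=v_{w'}-\theta R(w,w')$. Since $1+\theta'v'_{w'}\le3/2$, we have for $w'\in U$ and $\theta'\in[a,1/N]$ that

$$
0<1+\theta'v_{w'}\le1+\theta'v'_{w'}-\frac\kappa n\le\big(1+\theta'v'_{w'}\big)\Big(1-\frac{2\kappa}{3n}\Big).
$$

Let $\Lambda'$ be the product (2) formed with $v'$. Then $\bar\Lambda_{\theta'}(w')\le2\Lambda_{\theta'}(w')\le2e^{-2\kappa/3}\Lambda'_{\theta'}(w')$. The claim follows from the definition of $A$, applied to $\mu'$ and the restriction of $\pi$ to $U$. ∎

For $a>0$ and integers $l\ge0$, let

$$
U_{a,l}(w):=\{w':4^l<-na^2R(w,w')\le4^{l+1}\},
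$$

$$
\zeta(a):=\sum_{l\ge0}32^le^{-2\cdot4^l/3}\int\pi\big(U_{a,l}(w)\big)\,\pi(dw).
$$

For fixed $l$ and $w$, the sets $U_{a,l}(w)$ with $a=2^{-b}/N$, $b=1,2,\dots$, are disjoint. Consequently,

$$
\sum_{b\ge1}\zeta(2^{-b}/N)\le CM^2. \tag{5}
$$

### 3.3 The probability of a fall

**Lemma 3.** *Let $M\le1/4$ and $1\le y\le2-1/J$. Suppose that $0<a\le\theta_1\le\dots\le\theta_N\le\theta^+\le\min(4a,1/N)$. Then*

$$
\mathbb P\Big(\max_jF_{\theta_j}\ge y+\tfrac1J,\ F_{\theta^+}<y\Big)\le CJ^3\int_{\theta_1}^{\theta^+}\Big(\mathcal E(\theta)+\frac1N\sum_{j=1}^N\mathcal E(\theta_j)+A\,\zeta(a)\Big)\frac{d\theta}\theta .
$$

*Proof.* Choose $C^2$ functions $\alpha,\omega:[0,\infty)\to[0,1]$, with first derivatives bounded by $CJ$ and second derivatives bounded by $CJ^2$, such that:

- $\alpha$ is nonincreasing, equals $1$ on $[0,y]$, and vanishes on $[y+\frac1{2J},\infty)$;
- $\omega$ is nondecreasing, vanishes on $[0,y+\frac1{2J}]$, and equals $1$ on $[y+\frac1J,\infty)$.

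With $\gamma:=2\log N>1$, define the smooth maximum

$$
s(x):=\frac1\gamma\log\Big(\frac1N\sum_{j=1}^Ne^{\gamma x_j}\Big),\qquad x\in[0,1]^N .
$$

It takes values in $[0,1]$ and is at least $1/2$ if some $x_j=1$. Its gradient is a probability vector, and its Hessian satisfies $0\le\Delta^\top\nabla^2s\,\Delta\le\gamma\|\Delta\|_\infty^2$.

Let $k(\theta)$ be the number of $j$ with $\theta_j\le\theta$, and put

$$
H_k:=s\big(\omega(F_{\theta_1}),\dots,\omega(F_{\theta_k}),0,\dots,0\big),\qquad u(\theta):=\mathbb E\big[\alpha(F_\theta)H_{k(\theta)}\big].
$$

Because $\alpha\omega\equiv0$, the function $u$ has no jump at any $\theta_j$, and $u(\theta_1)=0$. The probability in the lemma is at most $2u(\theta^+)$. It therefore suffices to bound $\theta u'(\theta)$ from above on each interval on which $k=k(\theta)$ is constant.

Abbreviate $F=F_\theta$ and $F_j=F_{\theta_j}$, and likewise for $\bar F$ and $\eta$. Let $\bar H$ and $(q_j)$ be the value and gradient of $s$ at $(\omega(\bar F_1),\dots,\omega(\bar F_k),0,\dots,0)$. Neither depends on $Z_n$. Taylor's theorem for $s$ and for $\omega$ gives

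$$
H_k=\bar H+\sum_{j\le k}q_j\,\omega'(\bar F_j)(F_j-\bar F_j)+\xi,\qquad|\xi|\le C\gamma J^2\max_j\eta_j^2 .
$$

We insert this in (4). The term $\mathbb E[\alpha'(\bar F)(F-\bar F)\bar H]$ vanishes, so $\theta u'(\theta)=T_1+T_2+T_3$, where

$$
\begin{aligned}
T_1&:=n\,\mathbb E\big[(\alpha'(F)-\alpha'(\bar F))(F-\bar F)H_k\big],\\
T_2&:=n\,\mathbb E\big[\alpha'(\bar F)(F-\bar F)\,\xi\big],\\
T_3&:=\mathbb E\Big[\alpha'(\bar F)\sum_{j\le k}q_j\,\omega'(\bar F_j)\;n\,\mathbb E_n\big[(F-\bar F)(F_j-\bar F_j)\big]\Big].
\end{aligned}
$$

**The remainder terms.** We have $T_1\le CJ^2\mathcal E(\theta)$ directly. Moreover,

$$
\begin{aligned}
T_2&\le CJ^3\,n\,\mathbb E\big[\eta\cdot\gamma\max_j\eta_j^2\big]\\
&\overset{(a)}\le CJ^3\Big(\mathcal E(\theta)+\frac{16\gamma^2}{N^2}\sum_j\mathcal E(\theta_j)\Big)\\
&\overset{(b)}\le CJ^3\Big(\mathcal E(\theta)+\frac1N\sum_j\mathcal E(\theta_j)\Big),
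\end{aligned}
$$

where (a) uses $xx'\le x^2+x'^2$ and $\eta_j\le4/N$, and (b) uses $\gamma^2\le CN$.

**The main term.** By (2),

$$
n\,\mathbb E_n\big[(F-\bar F)(F_j-\bar F_j)\big]=\iint\bar\Lambda_\theta(w)\bar\Lambda_{\theta_j}(w')\;n\theta\theta_jR(w,w')\;\pi(dw')\pi(dw).
$$

Since $\alpha'\le0\le\omega'$, we need only an upper bound on $-R$. As $\theta\theta_j\le16a^2$,

$$
-n\theta\theta_jR(w,w')\le16\Big(1+\sum_{l\ge0}4^{l+1}\mathbf 1\{w'\in U_{a,l}(w)\}\Big).
$$

Put $X_l(w):=\max_j\int_{U_{a,l}(w)}\bar\Lambda_{\theta_j}\,d\pi$. Then

$$
\begin{aligned}
T_3&\overset{(c)}\le CJ^2\,\mathbb E\Big[\mathbf 1\{1\le\bar F\le2\}\int\bar\Lambda_\theta(w)\Big(1+\sum_{l\ge0}4^l\min\big(2,X_l(w)\big)\Big)\pi(dw)\Big]\\
&\overset{(d)}\le CJ^2\Big(\mathbb E\big[\bar F\,\mathbf 1\{1\le\bar F\le2\}\big]+\sum_{l\ge0}4^l\int\mathbb E\big[\bar\Lambda_\theta(w)\mathbf 1\{X_l(w)>8^{-l}\}\big]\pi(dw)\Big)\\
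&\overset{(e)}\le CJ^2\big(\mathcal E(\theta)+A\,\zeta(a)\big).
\end{aligned}
$$

Step (c) holds because $\alpha'$ and $\omega'$ vanish outside $[1,2]$ and $\sum_jq_j=1$. In particular, only indices with $\bar F_j\le2$ contribute. Step (d) uses $\min(2,x)\le8^{-l}+2\cdot\mathbf 1\{x>8^{-l}\}$. In (e), the first expectation is at most $2\,\mathbb P(F\ge1/2)\le32\,\mathcal E(\theta)$ by Lemma 1. The others are bounded by Lemma 2 with $\kappa=4^l$ and $t=8^{-l}$.

Adding the three estimates and integrating proves the lemma. ∎

### 3.4 Proof of Theorem 1

Suppose first that $M\le1/4$. We measure intervals by $|I|:=\int_Id\theta/\theta$. The intervals of level $0$ are $[a,2a]$ with $a=2^{-b}/N$, $b\ge1$. For $i<J$, split each interval of level $i$ into $N$ children of equal measure, which form level $i+1$. In each interval $I$, fix a point $\theta_I$ with

$$
\mathcal E(\theta_I)\le\frac1{|I|}\int_I\mathcal E(\theta)\frac{d\theta}\theta. \tag{6}
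$$

Let $\Theta_i$ consist of $1/N$ and the points $\theta_I$ of level $i$. Let $E_i$ be the event that $F_\theta\ge1+i/J$ for some $\theta\in\Theta_i$. Markov's inequality at $1/N$, Lemma 1 and (6) give

$$
\mathbb P(E_0)\le M+16\sum_{I\text{ of level }0}\mathcal E(\theta_I)\le CM .
$$

Now let $I$ have level $i<J$. Let $I^+$ be its right neighbor on that level, and set $\theta^+:=\theta_{I^+}$. If there is no right neighbor, set $I^+:=\emptyset$ and $\theta^+:=1/N$. In both cases $\theta^+\in\Theta_i$.

Apply Lemma 3 with $y=1+i/J$, with $\theta_1,\dots,\theta_N$ the points of the children of $I$, and with $[a,2a]$ the interval of level $0$ containing $I$. The range of integration has measure at most $2|I|$. By (6), the event in that lemma thus has probability at most

$$
CJ^3\Big(\int_{I\cup I^+}\mathcal E(\theta)\frac{d\theta}\theta+|I|\,A\,\zeta(a)\Big).
$$

On $E_{i+1}\setminus E_i$, this event occurs for some $I$ of level $i$. Summing over $I$ with Lemma 1 and (5) gives $\mathbb P(E_{i+1}\setminus E_i)\le CJ^3(M+AM^2)$.

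Next, $|\theta\,\partial_\theta\log F_\theta|\le n\theta/(1-\theta)\le n$, and an interval $I$ of level $J$ has measure at most $(\log2)/n$. Hence $F_\theta\le2F_{\theta_I}$ on $I$. It follows that, for an absolute constant $C_1\ge1$,

$$
\mathbb P\Big(\sup_{0\le\theta\le1/N}F_\theta>4\Big)\le\mathbb P(E_J)\le C_1J^4(M+AM^2). \tag{7}
$$

By rescaling $\pi$, the number $A$ is the supremum of $\frac4M\mathbb P(\sup_\theta F_\theta>4)$ over all instances with $M>0$. If $M\le1/(8C_1J^4)$, then (7) bounds this quantity by $4C_1J^4+A/2$. Otherwise it is at most $4/M\le32C_1J^4$. Since $A$ is finite, we conclude that $A\le32C_1J^4$. ∎

## 4 PAC-Bayes bounds with constant overhead

From now on, $\pi$ is a probability distribution and $\delta\in(0,1)$.

**Theorem 2.** *Let $\tau\in(0,1/4]$ and $K:=1+\log n/\log(1/\tau)$. With probability at least $1-\delta$, the inequality*

$$
n\,\mathrm{kl}\big(\hat L(\rho)\,\|\,p\big)\le D(\rho\|\pi)+\log\frac{CK^4}\delta
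$$

*holds for every $\rho$ and every $p\in(0,1)$ between $\hat L(\rho)$ and $L(\rho)$, endpoints included, that satisfies $|p-\hat L(\rho)|\le\tau p(1-p)$.*

*Proof.* For $p\in(0,1)$ and $\theta\in[0,\tau]$, consider the affine comparator

$$
d_{\theta,p}(q,p'):=q\log\big(1-\theta(1-p)\big)+(1-q)\log(1+\theta p)+\theta(p'-p).
$$

We first bound its exponential moment under $\pi$ by $\sup_{\theta'}F_{\theta'}$, for every sample. For $|x|\le\theta$, let

$$
\Phi_w(x):=e^{nx}\prod_{i=1}^n\big(1-x+\theta v_w(Z_i)\big)=\big((1-x)e^x\big)^n\,\Lambda_{\theta/(1-x)}(w).
$$

All factors of the product are at least $1/2$, so $(\log\Phi_w)''\ge-4n$. Let $\mathcal G$ consist of $\pm\theta$ and the multiples of $n^{-1/2}$ in $[-\theta,\theta]$. Then

$$
\begin{aligned}
\exp\big(n\,d_{\theta,p}(\hat L(w),L(w))\big)&\overset{(a)}\le\Phi_w\big(\theta(L(w)-p)\big)\\
&\overset{(b)}\le e^{1/2}\max_{x\in\mathcal G}\Phi_w(x)\\
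&\overset{(c)}\le e^{1/2}\sum_{x\in\mathcal G}e^{-nx^2/3}\Lambda_{\theta/(1-x)}(w).
\end{aligned}
$$

Here (a) applies the concavity of the logarithm to each sample. Step (b) uses the bound on the second derivative and the fact that the gaps of $\mathcal G$ are at most $n^{-1/2}$. Step (c) uses $x+\log(1-x)\le-x^2/3$ for $|x|\le1/4$.

The grid does not depend on $w$, and $\sum_{x\in\mathcal G}e^{-nx^2/3}\le3+\sqrt{3\pi}$. With $N:=\lfloor1/\tau\rfloor-1$, we have $\theta/(1-x)\le1/N$. The Donsker–Varadhan inequality $\int g\,d\rho\le D(\rho\|\pi)+\log\int e^g\,d\pi$ therefore gives, simultaneously for all $\rho$, $\theta$ and $p$,

$$
n\,d_{\theta,p}\big(\hat L(\rho),L(\rho)\big)\le D(\rho\|\pi)+\log\Big(11\sup_{0\le\theta'\le1/N}F_{\theta'}\Big). \tag{8}
$$

As $N\ge\tau^{-1/2}$, Theorem 1 applies with some $J\le2K$. The last term of (8) is thus at most $\log(CK^4/\delta)$ with probability at least $1-\delta/2$.

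If $\hat L(\rho)\le p\le L(\rho)$, choose $\theta:=(p-\hat L(\rho))/(p(1-p))\le\tau$. Substitution shows that

$$
d_{\theta,p}\big(\hat L(\rho),L(\rho)\big)=\mathrm{kl}\big(\hat L(\rho)\|p\big)+\theta\big(L(\rho)-p\big)\ge\mathrm{kl}\big(\hat L(\rho)\|p\big).
$$

The opposite ordering follows by applying the same argument to the loss $1-\ell$. ∎

The restriction on $p$ disappears when we pass to the quadratic comparator. Outside the range of Theorem 2, either the error is negligible or the slack in Pinsker's inequality pays for the logarithmic term. The details for this corollary and the next are in Appendix A.

**Corollary 1 (McAllester's bound with constant overhead).** *There is an absolute constant $C$ such that, with probability at least $1-\delta$, every $\rho$ satisfies*

$$
\big|L(\rho)-\hat L(\rho)\big|\le\sqrt{\frac{D(\rho\|\pi)+\log(C/\delta)}{2n}}. \tag{9}
$$

**Remark 1.** Equivalently, the familiar bound $|L(\rho)-\hat L(\rho)|\le\frac\lambda{8n}+\frac{D(\rho\|\pi)+\log(C/\delta)}\lambda$ holds for all $\lambda>0$ at once. Choosing $\lambda$ after seeing the data costs only a constant factor in $\delta$.

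For the kl comparator, the restriction can be stated in terms of observable quantities.

**Corollary 2 (PAC-Bayes-kl bound with constant overhead).** *There is an absolute constant $C\ge1$ with the following property. Fix $\varepsilon\in(0,1]$ and let*

$$
\mathcal B(\rho):=D(\rho\|\pi)+\log\frac{C}{\varepsilon^4\delta}.
$$

*With probability at least $1-\delta$, we have $n\,\mathrm{kl}(\hat L(\rho)\|L(\rho))\le\mathcal B(\rho)$ for every $\rho$ with*

$$
\mathcal B(\rho)<\tfrac1{50}\,n^{1-\varepsilon}\,\hat L(\rho)\big(1-\hat L(\rho)\big).
$$

## 5 Example: a single hypothesis with a fair-coin loss

This example shows that (9) is sharp and that the usual proof cannot produce it. Let $\mathcal W$ have one element, whose loss is Bernoulli with mean $1/2$. The divergence is zero, and we write $g:=\hat L-1/2$.

By the central limit theorem, $2\sqrt n\,g$ converges in distribution to a standard Gaussian $X$. If the factor $2$ in (9) could be replaced by some $c>2$, then $\mathbb P(cX^2/4>\log(C/\delta))\le\delta$ would hold for all $\delta$. This fails as $\delta\to0$. Nor can the overhead in (1) tend to $-\infty$, since the comparator is nonnegative. Its optimal order for McAllester's bound is therefore constant.

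The usual proof applies Markov's inequality to an exponential moment, and here it gives the overhead $\log\mathbb Ee^{2ng^2}$. By Stirling's estimate, each possible value $x$ of $g$ has probability at least

$$
(2n)^{-1/2}e^{-n\,\mathrm{kl}(1/2+x\|1/2)}\ge(2n)^{-1/2}e^{-2nx^2-4nx^4}.
$$

At least $n^{3/4}$ of these values satisfy $|x|\le n^{-1/4}$. Hence $\mathbb Ee^{2ng^2}\ge e^{-4}n^{1/4}/\sqrt2$, and that proof must pay $\frac14\log n-\mathcal O(1)$. Theorem 1 avoids this because it bounds the tail of the supremum directly, without passing through its mean.

## 6 Conclusions and limitations

Marginalizing to a random block links the different parameter values of a PAC-Bayes bound. We used this link to replace the logarithmic term by a constant in McAllester's bound, and in the PAC-Bayes-kl bound over a wide range of complexities. Two limitations remain.

**(a)** We have not optimized $C$, and the value produced by the proof is large. The results determine how the overhead depends on $n$. They do not give overhead zero, and they do not improve numerical certificates at practical sample sizes.

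**(b)** For the kl comparator, we do not obtain a constant when the generalization error is comparable to $L(\rho)(1-L(\rho))$. This regime includes very small empirical losses and divergences that are linear in $n$. The main obstacle is the term $T_2$ in Lemma 3, whose estimate requires each sample to have a small effect on $F_\theta$. Whether a constant overhead suffices there is left open.

## Appendix A. Proof details for the corollaries in Section 4

For $q,p\in[0,1]$ with $g:=|p-q|>0$, we have $\mathrm{kl}(q\|p)=\int_q^p\frac{t-q}{t(1-t)}\,dt$. Let $V$ be the maximum of $t(1-t)$ between $q$ and $p$. Then

$$
\mathrm{kl}(q\|p)\ge\frac{g^2}{2V},\qquad V\le p(1-p)+g. \tag{10}
$$

Moreover, $\frac1{t(1-t)}\ge4+16(t-\frac12)^2$ and $\min_c\int_0^gs(s-c)^2\,ds=g^4/36$. These give the classical refinement of Pinsker's inequality,

$$
\mathrm{kl}(q\|p)\ge2g^2+\tfrac49g^4. \tag{11}
$$

### A.1 Proof of Corollary 1

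Take $\tau:=n^{-1/5}/4$, so that $K\le6$. We use Theorem 2 and Maurer's bound, each with error probability $\delta/2$. The latter states that, for all $\rho$,

$$
n\,\mathrm{kl}\big(\hat L(\rho)\|L(\rho)\big)\le D(\rho\|\pi)+\log(4\sqrt n/\delta). \tag{12}
$$

See Maurer (2004, Theorem 5), and Germain et al. (2015, Lemma 19) for $n<8$.

Suppose that both events hold. Fix $\rho$, and let $q:=\hat L(\rho)$, $p:=L(\rho)$ and $g:=|p-q|$. There are three cases.

*Case 1: $g\le n^{-1/2}$.* Then $2ng^2\le2$, and (9) holds if $C\ge e^2$.

*Case 2: $n^{-1/2}<g\le\tau p(1-p)$.* Then $p\in(0,1)$, and (9) follows from Theorem 2 and (11).

*Case 3: $g>n^{-1/2}$ and $g>\tau p(1-p)$.* By (10), $V\le2g/\tau$, and hence $\mathrm{kl}(q\|p)\ge g\tau/4$. If $g\le\tau/16$, it follows that

$$
n\big(\mathrm{kl}(q\|p)-2g^2\big)\ge ng\tau/8\ge n^{3/10}/32 .
$$

If $g>\tau/16$, then (11) bounds the same quantity from below by $c\,n^{1/5}$, where $c:=\frac49\cdot64^{-4}$. In both subcases, (12) yields

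$$
2ng^2\le D(\rho\|\pi)+\log\frac1\delta+\sup_{k\ge1}\big(\log(4\sqrt k)-c\,k^{1/5}\big),
$$

and the supremum is a finite absolute constant. ∎

### A.2 Proof of Corollary 2

Take $\tau:=n^{-\varepsilon/2}/4$, so that $K\le3/\varepsilon$. For a suitable $C$, the right side in Theorem 2 is at most $\mathcal B(\rho)$. Suppose that the event of that theorem holds and that $\rho$ satisfies the condition of the corollary. Since $\mathcal B(\rho)>0$, we have $q:=\hat L(\rho)\in(0,1)$.

If $|L(\rho)-q|\le\tau L(\rho)(1-L(\rho))$, the claim is Theorem 2 with $p=L(\rho)$.

Otherwise, by continuity, some $p\in(0,1)$ between $q$ and $L(\rho)$ satisfies $|p-q|=\tau p(1-p)$. For this $p$, (10) gives $V\le\frac54p(1-p)$, and so

$$
n\,\mathrm{kl}(q\|p)\ge\tfrac8{25}\,n\tau^2V\ge\tfrac1{50}\,n^{1-\varepsilon}q(1-q)>\mathcal B(\rho).
$$

This contradicts Theorem 2, so the second case does not occur. ∎
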